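# Perfectly Private Convex Decomposition with $n+1$ Hidden Variables for Objectives with Hölder Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how $N$ agents can minimize a sum of private objectives on $\mathbb R^n$ after replacing them, once and locally, by convex surrogates that are safe to publish. We assume that the objectives are smooth and strongly convex with Hölder continuous Hessians, all with known bounds, and that neighbors share secret random keys. We construct surrogates in $2n+1$ variables whose strong convexity and smoothness constants are arbitrarily close to the original ones. Their sum, minimized over the $n+1$ added variables, equals the original sum on a ball containing the solution. An adversary that learns every surrogate and colludes with some agents learns only the sum of the objectives over each connected component of the remaining agents. Standard solvers therefore reach the exact solution at a linear rate with this privacy guarantee. We also prove that every scheme of this kind has maximal worst-case leakage if no variables are added and $n\ge2$, or if the Hessians are only assumed bounded. For general objectives the construction has very large constants and should be read as an existence result.

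## I. Introduction

A network of $N\ge2$ agents is to solve

$$\min_{x\in\mathbb R^n}\ \bar f(x)=\sum_{i=1}^N f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. The iterates of ordinary solvers can expose the objectives [2]. Differentially private methods limit this exposure at a cost in accuracy [3], [4]. Encryption and secure aggregation keep the accuracy, but they add a protocol to every iteration and constrain the solver [5], [6].

Zhang, Gao and Wang [1] proposed to obtain privacy from the objectives themselves. They split each $f_i$ at random into two strongly convex parts and run ADMM on the enlarged problem. Their privacy argument compares the numbers of equations and unknowns, so it does not bound statistical inference. It also concedes $\nabla f_i(x^*)$ at the solution $x^*$, which determines the private data in their numerical example.

The closest rigorous results concern *function sharing*, in which neighbors add random functions that sum to zero [7]. Gupta, Gade, Chopra and Vaidya [8] prove statistical privacy for the affine parts of the objectives. Their extension to higher polynomial coefficients uses masks that need not preserve convexity. The same is true of the zero-sum functional perturbations of Zhou and Pu [9]. Methods that disguise a problem by transforming it are studied in [10]. To our knowledge, no earlier local transformation is exact, preserves convexity, and hides the entire objective.

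*Contributions:* We determine when this is possible for smooth, strongly convex objectives whose Hessians have Hölder exponent $\nu\in[0,1]$. Each agent may use secret keys to replace $f_i(x)$ by a smooth, strongly convex $g_i(x,y)$. We require $\min_y\sum_i g_i(x,y)=\bar f(x)$ on a ball containing $x^*$. Leakage is the largest total variation distance between the laws of $(g_1,\dots,g_N)$ for two profiles of objectives with the same sum. Its least possible value is as follows.

| | No added variables | $n+1$ added variables |
|---|---|---|
| Hölder Hessians ($0<\nu\le1$) | $1$, if $n\ge2$ | $0$ |
| Bounded Hessians ($\nu=0$) | $1$ | $1$, as for any finite number |

The number $n+1$ does not depend on $N$ or $\nu$, and the condition number is preserved up to an arbitrarily small loss. Unlike [1], we need secret keys, and an agent is protected only if it has an honest neighbor. Both requirements are necessary when the surrogates may be exposed in full.

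The model is a convex instance of private simultaneous messages [11], and modular zero-sum masks are standard [6], [12]. We borrow shifted families of cubes from Kolmogorov's superposition theorem [13], in a nested form similar to [14]. The new step is to make convex minimization carry out modular addition at infinitely many scales.

*Organization:* Sec. II gives the model and Sec. III the construction. Sec. IV proves privacy and states the impossibility theorems. Sec. V proves exactness and convergence. Sec. VI treats quadratic objectives, and Sec. VII concludes.

## II. Background

### A. Attack Model

The agents form a connected undirected graph $G=(V,E)$, and $\mathcal N_i$ is the set of neighbors of agent $i$. Each link has a secret key, drawn once and independently of the objectives.

As in [1], there are honest-but-curious agents and external eavesdroppers. We give the eavesdropper the *complete functions* $g_1,\dots,g_N$. A coalition $\mathcal A\subset V$ receives these functions, its own objectives, and the keys of all links touching $\mathcal A$. We call this its *view*. The transcript of any solver that uses only the surrogates can be generated from this view, however long the solver runs.

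### B. Lifted Decompositions

Fix public constants $0<\mu<L$, $M>0$ and $\nu\in[0,1]$.

**Assumption 1.** Each $f_i$ is $C^2$, with $\mu I\preceq\nabla^2f_i\preceq LI$, $|f_i(0)|\le M$ and $\|\nabla f_i(0)\|\le M$.

**Assumption 2.** $\|\nabla^2f_i(x)-\nabla^2f_i(x')\|\le M\|x-x'\|^\nu$ for all $x\ne x'$.

Let $\mathcal F_\nu$ be the class of such functions. Let $\mathcal X$ be a closed ball about $0$ of any fixed radius greater than $M/\mu$. Its interior contains $x^*$. Put

$$c=\frac{L+\mu}2,\qquad \ell=\frac{L-\mu}2,\qquad f_\circ(x)=\frac c2\|x\|^2 .$$

**Definition 1.** A *lifted decomposition* of $\mathcal F\subseteq\mathcal F_\nu$ with $D\ge0$ *hidden variables* consists of a random element $\omega$, constants $0<\mu'\le L'$, and measurable maps $T_i$. For every $\omega$ and all $f_1,\dots,f_N\in\mathcal F$, the surrogates $g_i=T_i(f_i,\omega)$ must be $\mu'$-strongly convex on $\mathbb R^{n+D}$, have $L'$-Lipschitz gradients, and satisfy

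$$\min_{y\in\mathbb R^D}\sum_{i=1}^N g_i(x,y)=\sum_{i=1}^N f_i(x)\qquad(x\in\mathcal X).\tag{2}$$

Its *leakage* is the supremum of the total variation distance between the laws of $(g_1,\dots,g_N)$, over pairs of profiles with the same sum.

The law of $\omega$ does not depend on the objectives. Function spaces carry the topology of locally uniform convergence. A decomposition is *link-keyed* if $\omega$ consists of independent link keys and $T_i$ uses only those at agent $i$. The hidden variables are auxiliary, and their values need not be kept secret.

### C. Proximal Jacobian ADMM

For concreteness we use the solver of [1]. Agent $i$ keeps $z_i=(x_i,y_i)$. With $\rho>0$, $\gamma_i>|\mathcal N_i|$ and $\lambda^0=0$, it iterates

$$\begin{aligned}
z_i^{t+1}&=\arg\min_z\ g_i(z)+\frac{\gamma_i\rho}2\|z-z_i^t\|^2+\sum_{i'\in\mathcal N_i}\Big(\langle\lambda_{ii'}^t,z\rangle+\frac\rho2\|z-z_{i'}^t\|^2\Big),\\
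\lambda_{ii'}^{t+1}&=\lambda_{ii'}^t+\rho\,(z_i^{t+1}-z_{i'}^{t+1}).
\end{aligned}\tag{3}$$

## III. Privacy-preserving Decentralized Optimization

A mask that is uniform modulo a number hides a coefficient perfectly, but ordinary addition of masked values leaves a carry. We therefore split each masked coefficient into its fractional and integer parts. The fractional parts are small enough to be added to the surrogate directly. Each agent writes its integer parts into the digits of the minimizer in $y$. A public function reads those digits and supplies the missing terms.

Fix $\nu>0$ and $0<\eta<\mu$. An integer $j_0\ge5$ and a number $\Lambda\ge1$ will be chosen large, in that order, in Lemma 2. Constants $C$ may depend on $n,N,\mu,L,M,\nu,\eta$ and $\mathcal X$. They do not depend on $j_0$, $\Lambda$, the level $j$, the objectives or the keys. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and supported in $(-1,1)$.

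### A. Expanding the Objectives

Set

$$u_i=\zeta\cdot(f_i-f_\circ),\qquad \zeta(x)=\chi\big(\epsilon\log(1+\|x\|^2)\big).$$

For $d=1,2$ we have $\|\nabla^d\zeta\|=O(\epsilon(1+\|x\|)^{-d})$. The function $f_i-f_\circ$ grows at most quadratically, and its gradient at most linearly. We can thus fix $\epsilon$ so that $\zeta=1$ on $\mathcal X$ and

$$\|\nabla^2u_i\|\le\ell+\eta/4.\tag{4}$$

All $u_i$ are supported in a fixed ball $\mathcal B$ and have $C^{2,\nu}$ norm at most $C$.

Let $h_j=(n+2)^{-j^3}$. The cubes of *level* $j$ and *color* $r\in\{0,\dots,n\}$ are the open cubes of the grid

$$\tfrac r{n+1}\mathbf 1+h_j\mathbb Z^n=h_j\big(\tfrac r{n+1}\mathbf 1+\mathbb Z^n\big).$$

The equality holds because $1/h_j\equiv1\pmod{n+1}$. The first form shows that cubes of one color are nested. By the second, each coordinate of a point is closer than $h_j/(2n+2)$ to the grid of at most one color. Since there are $n+1$ colors, every point lies at depth at least $h_j/(2n+2)$ in some cube of level $j$.

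Hence each level has a smooth partition of unity $\{\phi_Q\}$, indexed by its cubes of all colors. We may take $\phi_Q$ supported at depth at least $h_j/(4n+4)$ in $Q$, with $\|\nabla^d\phi_Q\|\le Ch_j^{-d}$ for $d\le2$.

Let $J_Qu$ be the second-order Taylor polynomial of $u$ at the center of $Q$. Put $P_ju=\sum_Q\phi_QJ_Qu$, summed over level $j$. Taylor's theorem gives

$$\|\nabla^d(u_i-P_ju_i)\|\le Ch_j^{2+\nu-d}\qquad(d=0,1,2).\tag{5}$$

We regard all operators as acting on $C^2$ functions supported in $\mathcal B$.

For a cube $Q$ of level $j>j_0$, consider the linear map $u\mapsto\phi_Q(P_ju-P_{j-1}u)$. It involves boundedly many Taylor polynomials, so its rank is at most some $p=p(n)$. Give its range the norm $\max_{d\le2}h_j^d\|\nabla^d\cdot\|_\infty$. By (5), the image of $u_i$ has norm at most $Ch_{j-1}^{2+\nu}$.

Choose an Auerbach basis of this range, that is, a basis of unit vectors whose coordinate functionals have norm one. After rescaling it, we obtain an index set $I_Q$ of size at most $p$, linear functionals $b_\theta$, and smooth functions $e_\theta$ supported in $\operatorname{supp}\phi_Q$, such that

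$$\phi_Q(P_ju_i-P_{j-1}u_i)=\sum_{\theta\in I_Q}b_\theta(u_i)e_\theta,\qquad |b_\theta(u_i)|\le1,\qquad\|\nabla^de_\theta\|\le Ch_{j-1}^{2+\nu}h_j^{-d}.\tag{6}$$

The operator $P_{j_0}$ also has finite rank. Write $P_{j_0}u=\sum_{\theta\in I_0}b_\theta(u)e_\theta$, with the basis scaled so that

$$\sum_{\theta\in I_0}\|\nabla^2e_\theta\|_\infty\le\eta/8.\tag{7}$$

Let $B\ge1$ be an integer that bounds these coefficients over $\mathcal F_\nu$. Summing over all indices gives $u_i=\sum_\theta b_\theta(u_i)e_\theta$.

The *cells* of level $j>j_0$ are its cubes. For each color, the only cell of level $j_0$ is $\mathbb R^n$. Its index set is $I_0$ for color $0$ and is empty for the other colors.

### B. Masking the Coefficients

Put $q_\theta=4NB$ for $\theta\in I_0$ and $q_\theta=4N$ otherwise. The key of the link $\{i,i'\}$ consists of independent uniform elements $\omega_{ii',\theta}=-\omega_{i'i,\theta}$ of $\mathbb R/q_\theta\mathbb Z$, one for each $\theta$. Agent $i$ computes

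$$m_{i,\theta}=\Big(b_\theta(u_i)+\sum_{i'\in\mathcal N_i}\omega_{ii',\theta}\Big)\bmod q_\theta\ \in[0,q_\theta).\tag{8}$$

Write $\{\cdot\}$ for the fractional part and $[\cdot]_\theta$ for the residue in $(-q_\theta/2,q_\theta/2]$. Then

$$\sum_ib_\theta(u_i)-\sum_i\{m_{i,\theta}\}=\Big[\sum_i\lfloor m_{i,\theta}\rfloor\Big]_\theta .\tag{9}$$

Indeed, the keys cancel modulo $q_\theta$, and the left side lies in the stated interval. Define

$$v_i=\sum_\theta\{m_{i,\theta}\}e_\theta,\qquad U_Q=\frac1N\sum_{\theta\in I_Q}\Big[\sum_i\lfloor m_{i,\theta}\rfloor\Big]_\theta e_\theta .$$

By (9), with $Q$ ranging over all cells,

$$\sum_iu_i=\sum_iv_i+N\sum_QU_Q.\tag{10}$$

For a cell $Q$ of level $j$, agent $i$ uses the numbers $\lfloor m_{i,\theta}\rfloor$, $\theta\in I_Q$, as the base-$q_\theta$ digits of one integer. This is its *letter* $\tau_i(Q)\in\{0,\dots,K_j-1\}$, where

$$K_{j_0}=(4NB)^{|I_0|},\qquad K_j=(4N)^p\quad(j>j_0).$$

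The $N$ letters of a cell determine $U_Q$.

### C. Writing and Reading the Letters

Each color has one hidden variable. Fix a color, omit it from the notation, and let $y\in\mathbb R$ be its variable.

Put $\psi_{j_0}\equiv\Lambda$. In a cube of level $j>j_0$, put $\psi_j=(\sum_F1/d_F)^{-1}$, where $d_F$ is the distance to the facet $F$. Set $\psi_j=0$ on the cube boundaries. Nesting and direct differentiation inside each cube give

$$\psi_{j+1}\le\psi_j,\qquad \frac{\min_Fd_F}{2n}\le\psi_j\le\min_Fd_F,\qquad\|\nabla\psi_j\|\le1,\qquad\|\nabla^2\psi_j\|\le\frac4{\psi_j}.\tag{11}$$

The agents write in turns. *Slot* $k=(j-j_0)N+i$ has level $j(k)=j$ and belongs to agent $i$. Set $j(0)=j_0$, and define weights by

$$s_N=1,\qquad s_{k-1}=2^{j(k)}K_{j(k)}s_k\quad(k\ge1).$$

A *word* of length $k\ge0$ is a sequence $\pi=(\pi_1,\dots,\pi_k)$ of integers with $0\le\pi_l<K_{j(l)}$. For $j\in\{j(k),j(k+1)\}$ and $x$ in a cell of level $j$, put

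$$a_\pi(x)=\sum_{l\le k}\pi_ls_l\psi_{j(l)}(x),\qquad w(x)=\frac{s_k\psi_j(x)}4,\qquad\chi_{\pi,j}(x,y)=\chi\Big(\frac{y-a_\pi(x)}{w(x)}\Big).\tag{12}$$

Let slot $k$ have level $j$ and owner $i$. For $x$ in a cell $Q$ of that level, define

$$A_k(x)=\tau_i(Q)s_k\psi_j(x),\qquad W_k(x,y)=\sum_{|\pi|=k-1}\chi_{\pi,j}(x,y)\,A_k(x)\Big(\frac{A_k(x)}2+a_\pi(x)-y\Big).$$

The sum covers every possible earlier word. Thus $W_k$ depends only on the letters of its owner.

Now let $k$ be the last slot of level $j$. For a word $\pi$ of length $k$, let $U_{Q,\pi}$ be the value of $U_Q$ obtained from the last $N$ letters of $\pi$, ignoring unused digits. At level $j_0$, replace $U_{Q,\pi}$ by zero if its Hessian norm exceeds $\ell+\eta/2$ anywhere. Define the public function

$$\Phi_j(x,y)=\sum_{|\pi|=k}\chi_{\pi,j}(x,y)\,U_{Q,\pi}(x)\qquad(x\in Q).$$

Extend $A_k$, $W_k$ and $\Phi_j$ by zero on cell boundaries. Restoring the colors, and writing $y=(y_0,\dots,y_n)$, the surrogate is $g_i=g^\alpha+g_i^\beta$, where

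$$\begin{aligned}
g^\alpha(x,y)&=\frac c2\big(\|x\|^2+\|y\|^2\big)+\sum_{r=0}^n\sum_{j\ge j_0}\Phi_j^r(x,y_r),\\
g_i^\beta(x,y)&=v_i(x)+Nc\sum_{r=0}^n\ \sum_{k\text{ owned by }i}W_k^r(x,y_r).
\end{aligned}\tag{13}$$

---

**Algorithm I**

**Initial Setup:** The public parameters are fixed, and each pair of neighbors shares a key.

**Input:** $f_i\in\mathcal F_\nu$ at agent $i$, with $\nu>0$.

**Output:** the estimates $x_i^t$.

1. Agent $i$ forms its masked coefficients (8).
2. Agent $i$ forms $g_i$ from (13), with no communication.
3. The agents run (3), or any other solver, on $\sum_ig_i$.

---

## IV. Privacy Analysis

**Theorem 1.** Let $\mathcal A\subset V$ and $\nu>0$. Suppose that two profiles in $\mathcal F_\nu^N$ agree on $\mathcal A$ and have equal sums over each connected component of $G-\mathcal A$. Then the view of $\mathcal A$ in Algorithm I has the same law under both profiles.

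*Proof.* The surrogate $g_i$ is a fixed function of $(m_{i,\theta})_\theta$. For each $\theta$, the numbers $b_\theta(u_i')-b_\theta(u_i)$ sum to zero over each component, by linearity. They are therefore the divergence of a flow on a spanning forest of $G-\mathcal A$.

Add these flows to the keys. This translation preserves the law of the keys and fixes every key touching $\mathcal A$. It turns the masked coefficients of the first profile into those of the second. ∎

**Corollary 1.** The surrogates of Algorithm I have leakage $0$. The joint law of any $N-1$ of them does not depend on the objectives at all.

*Proof.* For the first claim take $\mathcal A=\emptyset$. For the second, let the flow have its unbalanced divergence at the omitted agent. ∎

**Remark 1.** Every link-keyed decomposition reveals the component sums on $\mathcal X$. Let $S$ be a component of $G-\mathcal A$. The adversary knows the keys on its boundary. It chooses arbitrary keys on the links not touching $S$, computes $T_i(f_\circ,\cdot)$ for $i\notin S$, and obtains $\sum_{i\in S}f_i$ from (2). In particular, an agent with no secret key cannot be protected.

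The next two theorems allow arbitrary shared randomness $\omega$. Their proofs are in the Appendix.

**Theorem 2.** Let $D=0$.

(a) If $n\ge2$ and $0\le\nu\le1$, every lifted decomposition of $\mathcal F_\nu$ has leakage $1$. For $N\ge3$, this remains true if (2) is replaced by the weaker requirement that $\sum_ig_i$ and $\sum_if_i$ have the same minimizer.

(b) For every $n$, every lifted decomposition of a class containing $\frac\mu2\|x\|^2$ and $\frac L2\|x\|^2$ has leakage at least $(L-\mu)/(L+\mu)$.

**Theorem 3.** For every $n$ and every finite $D$, every lifted decomposition of $\mathcal F_0$ has leakage $1$.

## V. Convergence Analysis

We now show that (13) satisfies Definition 1. For a fixed color, put $a=\sum_kA_k$. The *true word* at $x$ lists, slot by slot, the agents' letters for the cells containing $x$.

**Lemma 1.** In (12), the following hold.

(a) For fixed $x$, distinct words of length $k$ give cutoffs with disjoint supports.

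(b) If $\pi$ is the true word of length $k$, then $\chi_{\pi,j}(x,\cdot)=1$ near $a(x)$.

(c) Put $\xi=(y-a_\pi)/w$. Where $|\xi|\le1$, we have $\|\nabla^dw\|\le Cw^{1-d}$ and $\|\nabla^d\xi\|\le Cw^{-d}$ for $d=1,2$.

*Proof.* Since $j_0\ge5$ and $s_l\le s_{l-1}/2$,

$$\sum_{l>k}K_{j(l)}s_l=\sum_{l>k}2^{-j(l)}s_{l-1}\le s_k/16.\tag{14}$$

Suppose that $\pi$ and $\pi'$ first differ in slot $l\le k$. By (14) and the monotonicity of the $\psi_j$,

$$|a_\pi-a_{\pi'}|\ge\tfrac{15}{16}s_l\psi_{j(l)}\ge\tfrac{15}{16}s_k\psi_j>2w.$$

This proves (a). For the true word, $0\le a-a_\pi\le s_k\psi_{j(k+1)}/16\le w/4$, which proves (b).

At level $j_0$, both $w$ and $a_\pi$ are constant, so (c) is immediate. At later levels $k\ge N$, so $s_k\le1$, and the first $N$ terms of $a_\pi$ are constant. By (11) and (14), each of

$$\|\nabla w\|,\qquad \|\nabla a_\pi\|,\qquad w\|\nabla^2w\|,\qquad w\|\nabla^2a_\pi\|$$

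is at most $1$. Differentiating $w\xi=y-a_\pi$ twice gives (c). ∎

**Lemma 2.** If $j_0$ and then $\Lambda$ are large enough, the series in (13) converge uniformly together with their gradients. Each $g_i$ is $(\mu-\eta)$-strongly convex and has an $(L+\eta)$-Lipschitz gradient.

*Proof.* By Lemma 1(a), at most one word contributes to any $W_k$ or $\Phi_j$ at a given point.

Consider $W_k$ at level $j$, so that $w=s_{k-1}\psi_j/4$. On each cell $A_k=\varepsilon w$, with a constant $0\le\varepsilon\le2^{2-j}$. The contributing term equals

$$w^2\chi(\xi)\big(\varepsilon^2/2-\varepsilon\xi\big).$$

Lemma 1(c) therefore gives

$$\|\nabla^dW_k\|\le C2^{-j}w^{2-d}\qquad(d=0,1,2).\tag{15}$$

Thus $W_k$ vanishes quadratically, and its gradient linearly, at cell boundaries. Its extension by zero is $C^1$ with a $C2^{-j}$-Lipschitz gradient.

Next consider $\Phi_j$ for $j>j_0$. Its weight satisfies $s_k\ge(2^j(4N)^p)^{-Nj}\ge e^{-Cj^2}$. By (11), on the support of $U_{Q,\pi}$ we have $e^{-Cj^2}h_j\le w\le h_j$. Hence (6) and Lemma 1(c) give

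$$\|\nabla^d\Phi_j\|\le Ce^{Cj^2}h_{j-1}^{2+\nu}h_j^{-d}\le C2^{-j}h_j^{2-d}\qquad(d=0,1,2).\tag{16}$$

The last step uses $h_{j-1}^{2+\nu}h_j^{-2}\le(n+2)^{9j^2-\nu j^3}$ and $\nu>0$. By (6), the level-$j$ part of $v_i$ obeys the same bound. Together with (15), this proves the convergence claim.

At level $j_0$, the part of $v_i$ has Hessian norm at most $\eta/8$, by (7). The finitely many functions $U_{Q,\pi}$ at this level have $C^1$ norms bounded in terms of $j_0$. Their cutoffs take values in $[0,1]$, depend only on $y_0$, and have $w=\Lambda/4$. Thus

$$\|\nabla^2\Phi^0_{j_0}\|\le\ell+\eta/2+C_0(j_0)/\Lambda,$$

and $\Phi^r_{j_0}=0$ for $r\ne0$.

Consequently the gradient of $g_i-\frac c2\|(x,y)\|^2$ has Lipschitz constant at most

$$\ell+5\eta/8+C2^{-j_0}+C_0(j_0)/\Lambda.$$

Choose $j_0$ so that $C2^{-j_0}\le\eta/8$ and so that the bound (5), for $j=j_0$ and $d=2$, is at most $\eta/8$. Then choose $\Lambda$ so that the last term is at most $\eta/8$. Since $c-\ell=\mu$ and $c+\ell=L$, the lemma follows. ∎

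**Lemma 3.** For every $x$, the function $\sum_ig_i(x,\cdot)$ is minimized at $(a^0(x),\dots,a^n(x))$. Its minimum is $Nf_\circ(x)+\sum_iu_i(x)$.

*Proof.* For the true letters at level $j_0$ and color $0$, (9) gives

$$U_Q=\frac1N\sum_i\Big(P_{j_0}u_i-\sum_{\theta\in I_0}\{m_{i,\theta}\}e_\theta\Big).$$

By (4), (5) and (7), its Hessian norm is at most $\ell+\eta/2$. So this entry was not replaced by zero.

Fix a color, write $a_{\le k}=\sum_{l\le k}A_l$, and evaluate at $y=a(x)$. Lemma 1 shows that only the true word contributes, and that its cutoff equals $1$ nearby. Therefore

$$W_k=\tfrac12(a-a_{\le k})^2-\tfrac12(a-a_{\le k-1})^2,\qquad\partial_yW_k=-A_k,$$

$$\Phi_j=\sum_QU_Q(x),\qquad\partial_y\Phi_j=0,$$

where $Q$ ranges over the cells of this color and of level $j$. These formulas also hold on a cell boundary of the level concerned, where both sides vanish.

Summing over slots gives $\sum_kW_k=-a^2/2$ and $\sum_k\partial_yW_k=-a$. In $\sum_ig_i$, these terms cancel both the value and the derivative of $\frac{Nc}2y^2$. The $y$-gradient therefore vanishes, and Lemma 2 shows that the point is the minimizer. Its value follows from (10). ∎

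**Theorem 4.** Let Assumptions 1 and 2 hold with $\nu>0$, and let $0<\eta<\mu$. Then (13) is a link-keyed lifted decomposition of $\mathcal F_\nu$ with leakage $0$ and

$$D=n+1,\qquad\mu'=\mu-\eta,\qquad L'=L+\eta.$$

Under (3), $\|x_i^t-x^*\|^2=O((1+\delta)^{-t})$ for every agent, where

$$\delta=\min\Big\{\frac{\sigma_G}{2\|S\|},\ \frac{2\mu'\rho\sigma_G}{2L'^2+\rho^2\sigma_G\|S\|}\Big\}.$$

Here $\sigma_G$ is the least nonzero Laplacian eigenvalue of $G$, and $S$ is its adjacency matrix plus $\operatorname{diag}(\gamma_i)$.

*Proof.* The first claim follows from Lemmas 2 and 3, Corollary 1, and $\zeta=1$ on $\mathcal X$. The convex function $\min_y\sum_ig_i(x,y)$ agrees with $\bar f$ near $x^*$. Hence the unique minimizer of $\sum_ig_i$ has first component $x^*$.

The rate follows from the standard argument of [15] and [1, Lemma 1], which we recall. Let $A$ be the incidence matrix of $G$, and let $A$ and $S\succ0$ act blockwise. With $g(z)=\sum_ig_i(z_i)$, iteration (3) reads

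$$\nabla g(z^{t+1})+A^T\lambda^{t+1}+\rho S(z^{t+1}-z^t)=0,\qquad\lambda^{t+1}=\lambda^t+\rho Az^{t+1}.$$

Take the optimal pair $(z^*,\lambda^*)$ with $\lambda^*$ in the range of $A$. In the squared norm $\rho z^TSz+\|\lambda\|^2/\rho$, let $\mathcal E_t$ be the error and $\mathcal D_t$ the size of step $t$. Strong convexity gives

$$2\mu'\|z^{t+1}-z^*\|^2+\mathcal D_t\le\mathcal E_t-\mathcal E_{t+1}.$$

The first update equation gives

$$\sigma_G\|\lambda^{t+1}-\lambda^*\|^2\le2L'^2\|z^{t+1}-z^*\|^2+2\rho\|S\|\mathcal D_t.$$

Together these yield $\delta\mathcal E_{t+1}\le\mathcal E_t-\mathcal E_{t+1}$. ∎

For a single objective, we obtain a secret-sharing version of the decomposition in [1].

**Corollary 2.** Let $\nu>0$, $0<\eta<\mu$ and $N\ge2$. Every $f\in\mathcal F_\nu$ can be written on $\mathcal X$ as the minimum over $y\in\mathbb R^{n+1}$ of a sum of $N$ random convex parts. Each part has condition number at most $(L+\eta)/(\mu-\eta)$. The joint law of any $N-1$ parts does not depend on $f$.

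*Proof.* Take every $f_i$ equal to $f$, use the parts $g_i/N$, and apply Corollary 1. ∎

**Remark 2.** At a given point, at most one cell per color and level is involved. By (15) and (16), dropping the levels after $j$ changes $\nabla g_i$ by $O(h_j)$. An evaluation to fixed accuracy thus uses finitely many key entries.

However, the hidden part of the solution can be as large as $s_0\Lambda$, which is enormous for general $\mathcal F_\nu$. This enters the constant in Theorem 4 and the required word length. It adds $O(\delta^{-1}\log(s_0\Lambda))$ iterations, independently of the target accuracy.

## VI. Example

Suppose that all objectives in Assumption 1 are quadratic. This covers strongly convex least squares and the example in [1].

The functions $u_i$ then lie in the span of the $\binom{n+2}2$ products of $\zeta$ with monomials of degree at most two. Replace $P_{j_0}$ by the identity on this space, and keep only level $j_0$ and color $0$. The proofs above give leakage $0$ with **one** hidden variable. With none, the leakage is at least $(L-\mu)/(L+\mu)$ by Theorem 2(b). So one is the exact number needed for perfect privacy on this class.

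The overhead is now polynomial. For fixed $\mu,L,M,\eta$ and radius of $\mathcal X$, scaling the basis by a small multiple of $n^{-2}$ ensures (7). We may then take $B=O(n^2)$, $2^{j_0}=O(N)$ and $\Lambda=O(n^2)$. Since $s_0=(2^{j_0}K_{j_0})^N$,

$$\log(s_0\Lambda)=O\big(Nn^2\log(Nn)\big).$$

## VII. Conclusions

Given secret link keys, smooth strongly convex objectives with uniformly Hölder Hessians admit exact convex surrogates in $2n+1$ variables. These reveal only the sums over honest components and essentially preserve the condition number. Within Definition 1, neither the hidden variables nor a regularity condition beyond bounded Hessians can be dropped. We have not shown that $n+1$ is minimal for general objectives, nor that the large constant in Remark 2 is necessary.

## Appendix

Both proofs use the following perturbations. Let $\Omega$ be an open cube about $0$ inside the ball of radius $M/(16c)$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)^n$. For small $h$, pack $\Omega$ with $n_h\ge c_0h^{-n}$ disjoint cubes $o_k+h(0,1)^n$. For $\sigma\in\{\pm1\}^{n_h}$, put

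$$u_\sigma(x)=\epsilon_0h^{2+\nu}\sum_k\sigma_k\varphi\big((x-o_k)/h\big).$$

For a small $\epsilon_0>0$ independent of $h$, we have $f_\circ\pm u_\sigma\in\mathcal F_\nu$ and $\|\nabla u_\sigma\|\le M/4$. All the profiles

$$\mathbf f_u=(f_\circ+u,\ f_\circ-u,\ f_\circ,\dots,f_\circ)$$

have the same sum.

### A. Proof of Theorem 2

*Part (a).* We first show that, for each $\omega$, there is $\varkappa(\omega)\ne0$ such that

$$\nabla T_1(f_\circ+u)-\nabla T_1(f_\circ)=\varkappa\nabla u\quad\text{on }\Omega,\tag{17}$$

whenever $f_\circ+u\in\mathcal F_\nu$ and $\|\nabla u\|\le M/4$ on $\Omega$. Under (2), this holds with $\varkappa=1$, by varying only the first objective.

Suppose instead that only minimizers are preserved, and that $N\ge3$. Fix $x\in\Omega$. For $\|v\|\le M/2$, the function $f^{x,v}=f_\circ+\langle v-cx,\cdot\rangle$ belongs to $\mathcal F_\nu$ and has gradient $v$ at $x$. Put

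$$\Gamma_i(v)=\nabla T_i(f^{x,v})(x)-\nabla T_i(f^{x,0})(x).$$

Preservation of minimizers gives $\sum_i\Gamma_i(v_i)=0$ whenever $\sum_iv_i=0$. Using three agents, we obtain $\Gamma_1(v)=\Gamma_2(v)=-\Gamma_3(-v)$. It follows that $\Gamma_1(v+v')=\Gamma_1(v)+\Gamma_1(v')$ whenever all three arguments lie in the ball. A measurable solution of this Cauchy equation is linear, so $\Gamma_1(v)=\Gamma(x)v$ for a matrix $\Gamma(x)$.

In such a profile we may replace $f^{x,v}$ by any $f\in\mathcal F_\nu$ with $\nabla f(x)=v$. Hence $\nabla T_1(f)(x)=\nabla T_1(f^{x,v})(x)$. The left side of (17) therefore equals $\Gamma(x)\nabla u(x)$.

Take $u$ to be a small multiple of $\langle v,x\rangle$, and then of $\langle v,x\rangle^2$. This shows that $\Gamma(x)v$ and $\langle v,x\rangle\Gamma(x)v$ are Lipschitz gradient fields. Their curls vanish, so $v\wedge\Gamma(x)v=0$ almost everywhere, and everywhere by continuity. As $v$ is arbitrary, $\Gamma(x)=\varkappa(x)I$. Then $\nabla\varkappa\wedge v=0$ for every $v$, and $n\ge2$ makes $\varkappa$ constant. It is nonzero because a small linear change in $f_1$ moves the minimizer away from $0$. This proves (17).

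We now use a correlation test of the kind used in tracing attacks [16]. Let $E_k$ be $\partial_{11}\varphi((x-o_k)/h)$, normalized in $L^2$. These functions are orthonormal and have mean zero. Define

$$Y_\sigma(g)=\sum_k\sigma_k\int E_k\,\partial_{11}g .$$

For every $Z\in L^2(\Omega)$, we have $\sum_k\langle Z,E_k\rangle^2\to0$ as $h\to0$. This is clear for uniformly continuous $Z$, and it extends by density and Bessel's inequality.

Apply this to $Z=\partial_{11}T_1(f_\circ,\omega)$, which is bounded by $L'$. Dominated convergence and averaging over signs give deterministic choices $\sigma=\sigma(h)$ with $\mathbb E\,Y_\sigma(T_1(f_\circ))^2\to0$. By (17),

$$Y_\sigma(T_1(f_\circ+u_\sigma))=Y_\sigma(T_1(f_\circ))+\varkappa\,\epsilon_0\|\partial_{11}\varphi\|_2\,n_hh^{\nu+n/2}.$$

Since $\nu\le1\le n/2$, the last term has magnitude at least $c_1|\varkappa|$ for a fixed $c_1>0$.

For any $s>0$, the probability of $|Y_\sigma(g_1)|>s$ thus tends to $0$ under $\mathbf f_0$. Under $\mathbf f_{u_\sigma}$, its lower limit is at least $\Pr(c_1|\varkappa|>2s)$. Letting $s\to0$ shows that the leakage is $1$.

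*Part (b).* Fix a nonzero $x\in\mathcal X$, and consider the statistic

$$\frac{g_i(x)+g_i(-x)-2g_i(0)}{\|x\|^2}.$$

Let $Z_i$ be its value when $f_i=\frac\mu2\|\cdot\|^2$. Convexity gives $Z_i\ge0$, and (2) gives $\sum_iZ_i=N\mu$. Choose $i$ with $\mathbb EZ_i\le\mu$. By (2), changing $f_i$ to $\frac L2\|\cdot\|^2$ changes the statistic to $Z_i+\Delta$, where $\Delta=L-\mu$.

Let $\vartheta$ be the leakage. Exchanging these two objectives between $i$ and another agent preserves the sum. So the laws of $Z_i$ and $Z_i+\Delta$ are within $\vartheta$ in total variation. Induction gives $\Pr(Z_i<k\Delta)\le k\vartheta$, which forces $\vartheta>0$. Therefore

$$\mu\ge\Delta\sum_{k\ge1}(1-k\vartheta)_+\ge\Delta\,\frac{1-\vartheta}{2\vartheta},$$

where the last step is the trapezoid inequality for a convex function. Rearranging gives $\vartheta\ge(L-\mu)/(L+\mu)$. ∎

### B. Proof of Theorem 3

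We combine the cut-and-paste argument of communication complexity [17] with the following entropy bound [18]. The unit ball of $H^1(\Omega;\mathbb R^d)$ can be covered by $\exp(C_1\varepsilon^{-n})$ balls of $L^2$-radius $\varepsilon$, for $0<\varepsilon\le1$, where $C_1$ depends only on $\Omega$ and $d$.

Fix $\omega$. For the profile $\mathbf f_u$, put

$$g=g_1,\qquad H=\sum_{i>1}g_i,\qquad y(x)=\arg\min_y(g+H)(x,y),$$

and define

$$\Xi_u(x)=\big(y(x),\,\nabla g(x,y(x))\big)\qquad(x\in\Omega).$$

Strong convexity and smoothness make $y(\cdot)$ and $\Xi_u$ Lipschitz, so $\Xi_u\in H^1$. Differentiating (2) gives $\nabla(g+H)(x,y(x))=(Ncx,0)$.

Use primes for a second perturbation $u'$ with the same $\omega$. The function $g+H'$ is the sum of the surrogates for the profile $(f_\circ+u,f_\circ-u',f_\circ,\dots,f_\circ)$. At a fixed $x$,

$$\|\nabla(g+H')(x,y')-(Ncx,0)\|=\|\nabla g(x,y')-\nabla g'(x,y')\|\le e,$$

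where $e=(1+L')\|\Xi_u(x)-\Xi_{u'}(x)\|$. The minimizer $y''$ of $(g+H')(x,\cdot)$ is therefore within $e/(N\mu')$ of $y'$. By (2), the gradient at $(x,y'')$ equals $(Ncx+\nabla u-\nabla u',0)$. Hence

$$\|\nabla u(x)-\nabla u'(x)\|\le(1+L')(1+L'/\mu')\,\|\Xi_u(x)-\Xi_{u'}(x)\|.\tag{18}$$

Suppose that the leakage is $\vartheta<1$, and fix $\beta>0$. The map from $(g_1,\dots,g_N)$ to $\Xi$ is continuous into $L^2$, and closed $H^1$-balls are closed in $L^2$. Since $H^1$ is separable, some finite union $\mathcal K$ of such balls, each of radius $\beta$, satisfies $\Pr(\Xi_0\in\mathcal K)\ge(1+\vartheta)/2$. By the definition of leakage, for every $h$ and $\sigma$,

$$\Pr(\Xi_{u_\sigma}\in\mathcal K)\ge(1-\vartheta)/2 .$$

By the Gilbert–Varshamov bound, there are at least $e^{n_h/8}$ sign vectors at pairwise Hamming distance at least $n_h/4$. For some $\omega$, at least a fraction $(1-\vartheta)/2$ of them have $\Xi_{u_\sigma}\in\mathcal K$.

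Since $\nu=0$, the corresponding gradients $\nabla u_\sigma$ are separated in $L^2$ by a fixed multiple of $h$. By (18), the maps $\Xi_{u_\sigma}$ are more than $2c_2h$ apart, where $c_2>0$ does not depend on $h$, $\beta$ or $\omega$. Covering $\mathcal K$ by $L^2$-balls of radius $c_2h$ now gives

$$\frac{c_0}8h^{-n}\le C_1(\beta/c_2)^nh^{-n}+O(1)\qquad(h\to0).$$

This is false when $\beta$ is small enough. Thus $\vartheta=1$. ∎
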